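# A NOTE ON THE BEST MODE FOR ESTIMATING A CONTINUOUS UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note deals with the choice of the mode in the maximum likelihood estimation of a unimodal density. Throughout, $f$ is a continuous density on the real line, nondecreasing to the left of $M$ and nonincreasing to the right, and $h=f(M)$. Given a sample of size $n$ and a point $m$ which is not an observation, there is a maximum likelihood estimate $\hat f_{n,m}$ among the densities unimodal at $m$ (Robertson [11]). Wegman [13] proved that if a strongly consistent estimate of $M$ is used for $m$, then $\hat f_{n,m}$ converges to $f$ uniformly outside any neighborhood of $M$. We ask whether $m$ can be chosen so that no neighborhood has to be left out, and how small this choice can make

$$e_n(m)=\sup_x|\hat f_{n,m}(x)-f(x)|.$$

The true mode will not do. Each one-sided limit of $\hat f_{n,M}/h$ at $M$ converges in law to the reciprocal of a uniform variable (Woodroofe and Sun [15]). The known remedies for this spike alter the estimate, by imposing a modal interval [14], by penalizing the likelihood [9], [15], or by grouping the data [2]. Bickel and Fan [2] and Birgé [3] estimate the mode and show that little is lost, pointwise away from $M$ or in $L_1$, by not knowing it. Durot, Kulikov and Lopuhaä [5] found the limit law of the uniform error of the monotone estimate, again with a neighborhood of the mode removed.

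We shall show that the estimate need not be altered. In Section 4 we give a statistic $M_n$, using no knowledge of $f$, such that $e_n(M_n)\to0$ with probability one for every continuous unimodal $f$. If $f$ is Hölder continuous of order $\beta\le1$, the rate is $(\log n/n)^{\beta/(2\beta+1)}$. Thus a suitable estimate of the mode is better than the mode itself.

In Section 5 we suppose that $h-f(M+t)\sim c|t|^\beta$ as $t\to 0$ and that $f$ satisfies a smoothness condition away from $M$. We then find the limit law of the normalized error $\inf_m e_n(m)$ of the best mode. It is a Weibull law if $\beta<1$, the law of the maximum of a Weibull variable and a constant if $\beta=1$, and a point mass if $\beta>1$. Under the same conditions a second statistic $M_n^*$ satisfies $e_n(M_n^*)/\inf_m e_n(m)\to1$ in probability.

A mode at which the spike is low is a point of increase of a random path with small drift. Brownian motion has no points of increase [6], and this is the source of the logarithm in the Weibull limit. In Section 3 we adapt the stopping times of Burdzy's proof [4] of that fact. Related results are Bertoin's integral test [1] and Peres's estimate for random walks [10]. The confidence bounds of Section 4 are in the spirit of Hengartner and Stark [7].

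**2. The estimate and its peak.** Let $P$ be the law with density $f$ and $F$ its distribution function. Let $P_n$ and $F_n$ be the empirical versions, and $y_1<\dots<y_n$ the ordered sample. We write $|I|$ for the length of an interval $I$. The letters $C$ and $c_0$ denote positive constants which may change from line to line. A mode $m$ is always understood not to be an observation.

The estimate $\hat f_{n,m}$ is the slope of the greatest convex minorant of $F_n$ to the left of $m$, and of the least concave majorant to the right. Hence

$$\hat f_{n,m}(x)=\sup_{u\le x}\ \inf_{x<v\le m}\ \frac{P_n[u,v)}{v-u},\qquad x<m,\tag{2.1}$$

with the mirror image formula for $x>m$. At $m$ we use the larger one-sided limit. This is the height of the peak,

$$S_n(m)=\hat f_{n,m}(m)=\sup_{I\ni m}P_n(I)/|I|.$$

Its population counterpart is $\mu(m)=\sup_{I\ni m}P(I)/|I|$, the height of the flat piece in Theorem 3.1 of [13]. It satisfies $f\le\mu\le h$ and is nonincreasing as $m$ moves away from $M$. If $m>M$, maximizing $P[u,m]/(m-u)$ over $u$ gives a point $a\le M$ with

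$$\mu(m)=P[a,m]/(m-a)=f(a).$$

Since $P[v,m]\le\mu(m)(m-v)$, we have $P[a,v)\ge f(a)(v-a)$ for $a<v\le m$. Also $f$ is nondecreasing to the left of $a$, so

$$P[u,v)\ge f(u)(v-u)\qquad\text{for } u\le a,\ u<v\le m.\tag{2.2}$$

Let $\omega(x,w)=\max_{|y-x|\le w}|f(y)-f(x)|$ and $\omega(w)=\sup_x\omega(x,w)$. Since $f$ vanishes at infinity, $\omega(w)\to0$ as $w\to0$. We measure the cost of using the mode $m$ by

$$\Gamma_n(m)=\max\{S_n(m)-f(m),\ h-\mu(m)\}.$$

LEMMA 2.1. *Fix $m$, $x$ and $w>0$. Suppose that $|\sqrt{P_n(I)}-\sqrt{P(I)}|\le\xi\sqrt{|I|}$ for every interval $I\ni x$ with $|I|\ge w$. Then, with $g=\Gamma_n(m)+\omega(x,w)$,*

$$-g-2\xi\sqrt{f(x)}\ \le\ \hat f_{n,m}(x)-f(x)\ \le\ g+2\xi\sqrt{f(x)+g}+\xi^2 .$$

*If $f(x)<f(m)$ and $|x-m|\ge w$, one may take $g=\omega(x,w)$.*

PROOF. The case $x=m$ is immediate, and by symmetry we may take $x<m$. In (2.1) put $u=x-w$ if $m\le M$, and $u=\min(a,x-w)$ if $m>M$. By monotonicity or by (2.2), the average of $f$ over each $[u,v)$ is at least $f(u)$. This number is $f(x-w)$ or $\mu(m)$, so it is at least $f(x)-g$. The lower bound follows.

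If $x\ge M$ or $x>m-w$, then $\hat f_{n,m}(x)\le S_n(m)\le f(m)+\Gamma_n(m)\le f(x)+g$. Otherwise put $v=x+w$ in (2.1), and note that $f\le f(x)+\omega(x,w)$ on $(-\infty,v)$. This gives the upper bound.

Under the additional hypotheses we have $\mu(m)>f(x)$, $x<M$ and $x\le m-w$, so $\Gamma_n(m)$ is not used. ∎

For $n\ge8$ put $\tau_n=3\sqrt{\log n/n}$. Let $\Omega_n$ be the event that $|\sqrt{P_n(I)}-\sqrt{P(I)}|\le\tau_n$ for all intervals $I$. On $\Omega_n$ the lemma applies with $\xi=\tau_n/\sqrt w$.

For a fixed interval, Chernoff's inequality bounds the probability of a deviation greater than $t$ by $2e^{-nt^2}$. We apply this with $t=2\sqrt{\log n/n}$ to the at most $n^2$ intervals whose ends are quantiles of $F$ of orders $j/n$. Any interval lies between two of these, the inner one possibly empty, whose probabilities are within $2/n$ of its own. Hence

$$\Pr\Big[\sup_I|\sqrt{P_n(I)}-\sqrt{P(I)}|>2\sqrt{\log n/n}+\sqrt{2/n}\Big]\le2n^{-2}.\tag{2.3}$$

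In particular, $\Pr(\Omega_n)\ge1-2n^{-2}$.

**3. Modes with a low peak.** We begin with a Poisson process $N$ on the whole line, of rate $1-\epsilon$, where $0<\epsilon\le\frac12$. Call $t$ *clear* if $N(I)\le|I|$ for every interval $I\ni t$. Let $D$ be the first clear point in $[0,\infty)$, and put $\Lambda=\log(1/\epsilon)$.

LEMMA 3.1. (i) *There are absolute constants such that $\Pr[D>t]\le C\exp(-c_0\epsilon^2t/\Lambda)$ for all $t>0$.*

(ii) *As $\epsilon\to0$, $2\epsilon^2D/\Lambda$ converges in law to a standard exponential variable.*

PROOF. Let $X$ be the right-continuous path with $X_0=0$ which rises at unit speed and drops by one at each point of $N$. Put $\bar X_t=\sup_{-\infty<s\le t}X_s$. Then $t$ is clear if and only if $X_s\le X_t\le X_u$ whenever $s<t<u$.

Let $\psi(x)=\Pr[\inf_{t\ge0}X_t<-x]$. By the ballot theorem [12], $\psi(0)=1-\epsilon$. By time reversal, $\Pr[\bar X_0>x]=\psi(x)$. Let $\gamma>0$ solve $(1-\epsilon)(e^\gamma-1)=\gamma$. The ratio $\gamma/\epsilon$ lies between two positive constants and tends to 2 as $\epsilon\to0$. The process $e^{-\gamma X_t}$, $t\ge0$, is a martingale, and $X$ undershoots a level by at most one. Optional stopping therefore gives

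$$e^{-\gamma(x+1)}\le\psi(x)\le e^{-\gamma x}.\tag{3.1}$$

Let $T_0$ be the first $t\ge0$ with $X_t=\bar X_t$. Given $T_i$, let $\sigma_i$ be the first later time at which $X<X_{T_i}$. If $\sigma_i<\infty$, let $T_{i+1}$ be the first time after $\sigma_i$ at which $X=\bar X$.

No point of $[0,T_0)$ is clear. If $\sigma_i<\infty$, no point of $[T_i,T_{i+1})$ is clear: those before $\sigma_i$ lie above $X_{\sigma_i}$, and the others lie below $\bar X$. If $\sigma_i=\infty$, then $T_i$ is clear. So $D=T_i$ for the first $i$ with $\sigma_i=\infty$. By the strong Markov property these trials are independent, and each succeeds with probability $\epsilon$.

Put $Y=\bar X_D-\bar X_0$. This is the sum, over the failed trials, of the heights $H_i=\bar X_{\sigma_i}-X_{T_i}$. Let $p(x)$ be the probability that a trial gains height $x$ before $\sigma_i$. Then $\epsilon=p(x)(1-\psi(x))$, and hence

$$\Pr[H_i>x,\ \sigma_i<\infty]=p(x)\psi(x)=\epsilon\chi(x),\qquad \chi=\psi/(1-\psi).$$

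With $G(\lambda)=\int_0^\infty e^{\lambda x}\chi(x)\,dx$ we obtain $E[e^{\lambda H_i};\sigma_i<\infty]=1-\epsilon+\epsilon\lambda G(\lambda)$. Summing over the number of failures,

$$Ee^{\lambda Y}=\{1-\lambda G(\lambda)\}^{-1}\qquad\text{if }\lambda G(\lambda)<1.\tag{3.2}$$

By (3.1) and the value of $\psi(0)$,

$$\{e^{\gamma(x+1)}-1\}^{-1}\le\chi(x)\le\min\{\epsilon^{-1},(e^{\gamma x}-1)^{-1}\}.$$

Let $|\lambda|\le\gamma/2$. The ranges $x\le1$ and $x\ge1/\gamma$ contribute $O(1/\gamma)$ to $G(\lambda)$. Between them the integrand is $(\gamma x)^{-1}+O(1+\gamma^{-1}x^{-2})$. Thus $\gamma G(\lambda)=\Lambda+O(1)$, uniformly in $\lambda$ and $\epsilon$. It follows from (3.2) that $Ee^{c_0\gamma Y/\Lambda}\le2$ for a small absolute $c_0$. It also follows that $Ee^{-s\gamma Y/\Lambda}\to(1+s)^{-1}$ for $s>0$, so $\gamma Y/\Lambda$ is asymptotically standard exponential.

If $D>t$, then $Y\ge\bar X_t-\bar X_0$, and if $D\le t$, the reverse inequality holds. In particular,

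$$\Pr[D>t]\le\Pr[Y\ge\epsilon t/4]+\Pr[\bar X_0>\epsilon t/4]+\Pr[X_t<\epsilon t/2].$$

The last term is at most $e^{-\epsilon^2t/8}$ by Bernstein's inequality, and (i) follows.

For (ii), Kolmogorov's inequality and (3.1) give $\bar X_t-\bar X_0=\epsilon t+O_p(\sqrt t+1/\epsilon)$. For $t=u\Lambda/(2\epsilon^2)$ this means that $\gamma(\bar X_t-\bar X_0)/\Lambda\to u$ in probability. Hence $\Pr[D>t]\to e^{-u}$. ∎

We now return to the sample and define the relative peak

$$R_n(m)=\sup\{P_n(I)/P(I): I\ni m,\ P(I)>0\}.$$

Notice that $S_n\le hR_n$.

THEOREM 3.1. *Let $J$ be a compact interval and $k=nP(J)>0$.*

(i) *There are absolute constants such that, for $0<\epsilon\le1$,*

$$\Pr[\min_JR_n>1+\epsilon]\le C\exp\{-c_0k\epsilon^2/\log(2/\epsilon)\}.$$

(ii) *Let $J$ and $\epsilon>0$ vary with $n$, with $F(J)\subset[\alpha,1-\alpha]$ for a fixed $\alpha>0$. If $k\to\infty$ and $k\epsilon^2/\log k\to t\in(0,\infty)$, then $\Pr[\min_JR_n>1+\epsilon]\to e^{-4t}$.*

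PROOF. Applying $F$, we may suppose that the sample consists of the first $n$ terms of an independent sequence, uniform on $[0,1]$. Fix $0<\eta<1$. Let $N_\pm$ be Poisson variables with means $n(1\pm\eta\epsilon)$, independent of the sequence. Each of the events $N_+<n$ and $N_->n$ has probability at most $\exp(-c_0\eta^2n\epsilon^2)$.

Stretch the axis by the factor $T=n(1+\epsilon)$, so that $J$ becomes an interval $[p,q]$ of length $k(1+\epsilon)$. The first $N_\pm$ terms then form Poisson processes of rates $1-\epsilon_\pm$, where $\epsilon_\pm=(1\mp\eta)\epsilon/(1+\epsilon)$. We extend them to the whole line.

If $N_+\ge n$, a clear point of the larger process has $R_n\le1+\epsilon$. Taking $\eta=\frac12$, we obtain (i) from Lemma 3.1(i). In case (ii) we have $n\epsilon^2\to\infty$ and $\log(1/\epsilon_\pm)\sim\frac12\log k$. Lemma 3.1(ii) then shows that the upper limit of the probability is at most $\exp\{-4(1-\eta)^2t\}$.

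Conversely, suppose that $N_-\le n$ and that $R_n(m)\le1+\epsilon$ for some $m\in[p,q]$. The path $X$ of the smaller process satisfies $X_s\le X_m\le X_u$ for $0\le s<m<u\le T$. By (3.1) and Chebyshev's inequality,

$$\inf_{u\ge T}X_u-\bar X_q\ge\alpha n\epsilon_--O_p(\sqrt n+1/\epsilon).$$

This is positive with probability tending to one, and so is $\inf_{u\ge p}X_u-\bar X_0$. When both are positive, $m$ is clear. The lower limit is therefore at least $\exp\{-4(1+\eta)^2t\}$. Let $\eta\to0$. ∎

**4. Consistency.** A low peak alone is not enough, since the peak is low in the tails of $f$. We shall compare it with a lower confidence bound for $f(m)$. Put

$$\ell(I)=(\sqrt{P_n(I)}-\tau_n)_+^2/|I|,\qquad L_n=\sup_I\ell(I),$$

$$\ell_n(m)=\min\Big\{\sup_{I\subset(-\infty,m)}\ell(I),\ \sup_{I\subset(m,\infty)}\ell(I)\Big\},$$

$$Q_n(m)=\max\{S_n(m),L_n\}-\ell_n(m).$$

The suprema, when positive, are attained at intervals $[y_i,y_j]$. On each gap $(y_i,y_{i+1})$ the function $\ell_n$ is constant. On the same gap $S_n$ is a maximum of finitely many strictly convex functions and tends to infinity at both ends. So $S_n$ has one minimizing point in each gap. We call these $n-1$ points the *candidates*.

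DEFINITION 4.1. $M_n$ is the candidate at which $Q_n$ is least, the leftmost in case of a tie.

Thus $M_n$ minimizes $Q_n$ over $(y_1,y_n)$. On $\Omega_n$ we have $\ell(I)\le P(I)/|I|$. Hence $L_n\le h$, and $\ell_n(m)\le f(m)$ because $f\le f(m)$ on one side of $m$. Consequently, on $\Omega_n$,

$$\Gamma_n(m)\le\max\{S_n(m),h\}-f(m)\le Q_n(m)+h-L_n.\tag{4.1}$$

THEOREM 4.1. *There is an absolute constant $C$ with the following property. For every continuous unimodal density $f$ and all $n\ge8$, $w>0$ and $t\ge1$, the inequalities*

$$\Gamma_n(M_n)\le C\{\omega(M,2w)+t\sqrt{h\log n/(nw)}\},\tag{4.2}$$

$$e_n(M_n)\le C\{\omega(w)+t\sqrt{h\log n/(nw)}\}\tag{4.3}$$

*hold with probability at least $1-C(n^{-2}+e^{-t^2})$.*

PROOF. It is enough to obtain $e^{-c_0t^2}$ in place of $e^{-t^2}$. We work on $\Omega_n$. Put $\phi=\omega(M,2w)\le2\omega(w)$ and $\rho=\sqrt{\log n/(nhw)}$.

Apply Theorem 3.1(i) to the interquartile interval of $P$, with $\epsilon=1$. Except with probability $Ce^{-c_0n}$, some $m\in(y_1,y_n)$ has $S_n(m)\le2h$. Then $Q_n(M_n)\le2h$, so $S_n(M_n)\le3h$. The left sides of (4.2) and (4.3) are then at most $3h$. This settles the cases $\phi>h/2$ and $t\rho>1/25$.

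In the remaining case let $J=[M-w,M+w]$. Let $I$ be either of the intervals $[M-2w,M-w)$ and $(M+w,M+2w]$. Since $\tau_n/\sqrt w=3\rho\sqrt h$,

$$\ell(I)\ge(\sqrt{h-\phi}-6\rho\sqrt h)_+^2\ge h-\phi-12\rho h>0.$$

Hence $J\subset(y_1,y_n)$, and

$$L_n\ge\ell_n(m)\ge h-\phi-12\rho h\qquad\text{for } m\in J.\tag{4.4}$$

Now $n\ge nP(J)\ge nhw=\rho^{-2}\log n$. In particular $\log(2/(t\rho))\le\log n$. Apply Theorem 3.1(i) with $\epsilon=t\rho$. Except with probability $Ce^{-c_0t^2}$, some $m\in J$ has $S_n(m)\le h(1+t\rho)$. It follows that $Q_n(M_n)\le Q_n(m)\le\phi+(t+12)\rho h$. By (4.1) and (4.4),

$$\Gamma_n(M_n)\le2\phi+(t+24)\rho h.$$

This is (4.2). Lemma 2.1 with $\xi=3\rho\sqrt h$ then gives (4.3). ∎

Taking $t=\log n$ with $w$ fixed and small, and using the Borel–Cantelli lemma, we remove the exceptional interval from Corollary 4.2 of [13].

COROLLARY 4.1. *For every continuous unimodal density $f$, with probability one $\hat f_{n,M_n}$ converges to $f$ uniformly on the whole line.*

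A Hölder condition bounds $h$. Taking $w=(\log n/n)^{1/(2\beta+1)}$, we obtain a rate.

COROLLARY 4.2. *Let $0<\beta\le1$ and $K>0$. Uniformly over the unimodal densities with $|f(x)-f(y)|\le K|x-y|^\beta$, we have $e_n(M_n)=O_p\{(\log n/n)^{\beta/(2\beta+1)}\}$.*

This is the minimax rate for Hölder densities without a shape restriction [8], and $M_n$ attains it without knowledge of $\beta$ or $K$. Theorem 5.1 below shows that no choice of the mode improves on it.

**5. The best mode.** From now on we assume that, for some $c>0$ and $\beta>0$,

$$f(M+t)=h-c|t|^\beta(1+o(1))\qquad\text{as } t\to0.\tag{5.1}$$

Put $w_n=(\log n/n)^{1/(2\beta+1)}$ and $\delta_n=w_n^\beta$, so that $nw_n\delta_n^2=\log n$. Define

$$\kappa=\min_{0\le r\le1}\frac{1+r^{\beta+1}}{(\beta+1)(1+r)},\qquad \nu=c\max(\kappa,1-\kappa),$$

and let $W$ have the Weibull law

$$\Pr[W>z]=\exp\Big\{-\frac{4(2+1/\beta)}{h\,\nu^{1/\beta}}\,z^{2+1/\beta}\Big\},\qquad z>0.$$

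We first consider only the overshoot at the assumed mode and the undershoot at the true one:

$$\Delta_n(m)=\max\{\hat f_{n,m}(m)-f(m),\ f(M)-\hat f_{n,m}(M)\}\le e_n(m).$$

Adding the two terms and using $\hat f_{n,m}(M)\le\hat f_{n,m}(m)$, we see that

$$0\le h-f(m)\le2\Delta_n(m).\tag{5.2}$$

THEOREM 5.1. *If (5.1) holds, then $\delta_n^{-1}\inf_m\Delta_n(m)$ converges in law to $W$.*

PROOF. Put $\eta_n=(\log n)^{-1/4}$ and $V_n=[M-w_n/\eta_n,\ M+w_n/\eta_n]$. Call an interval *long* if its length is at least $\eta_nw_n$, and *short* otherwise. Let $\zeta_n$ be the supremum of $|P_n(I)/P(I)-1|$ over the long intervals meeting $V_n$.

For large $n$ these intervals have $P(I)\ge h\eta_nw_n/2$. Those with $p\le P(I)\le2p$ lie, up to null sets, in a fixed interval of probability $q\le P(V_n)+4p$. Over the subintervals of that interval, $E\sup|P_n(I)-P(I)|\le C\sqrt{q/n}$. This follows by conditioning on the number of observations in it and using the Dvoretzky–Kiefer–Wolfowitz inequality. Summing over dyadic values of $p$,

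$$E\zeta_n\le C\eta_n^{-3/2}(nw_n)^{-1/2}=C\delta_n(\log n)^{-1/8}.\tag{5.3}$$

So Lemma 2.1 applies at every $x\in V_n$, with $w=\eta_nw_n$ and $\xi=\zeta_n\sqrt h=o_p(\delta_n)$.

Its lower bound at $x=M$ gives $\Delta_n(m)\le\Gamma_n(m)+o_p(\delta_n)$. If $m\ge M+\eta_nw_n$, putting $v=m$ in (2.1) gives $\hat f_{n,m}(M)\le\mu(m)+h\zeta_n$, and likewise for $m\le M-\eta_nw_n$. For the remaining $m$ we have $h-\mu(m)=o(\delta_n)$, while $\Delta_n(m)\ge0$. Therefore

$$\sup_m|\Delta_n(m)-\Gamma_n(m)|=o_p(\delta_n),\tag{5.4}$$

and it suffices to treat $\Gamma_n$.

Write $m=M+sw_n$. Uniformly for bounded $s$,

$$h-f(m)=(c|s|^\beta+o(1))\delta_n,\qquad h-\mu(m)=(\kappa c|s|^\beta+o(1))\delta_n.\tag{5.5}$$

To see the second relation, let $m>M$. Since $f(a)\ge f(m)$, we have $M-a\le2(m-M)$ for large $n$, so (5.1) applies throughout $[a,m]$. The least average of $|t|^\beta$ over an interval $[-r,1]$ with $r\ge0$ is $\kappa$, and the relation follows. Also, uniformly for bounded $s$, the average of $f$ over a short interval containing $m$ is $f(m)+o(\delta_n)$.

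For $z>0$ let $J_n(z)=\{m:\nu|s|^\beta\le z\}$. Let $B_n(z)$ be the event that $R_n(m)\le1+z\delta_n/h$ for some $m\in J_n(z)$.

Suppose $B_n(z)$ occurs, and take such an $m$. For short $I\ni m$,

$$P_n(I)/|I|\le f(m)+(z+o(1))\delta_n.$$

For long $I\ni m$, by (5.5),

$$P_n(I)/|I|\le\mu(m)+h\zeta_n\le f(m)+(z+o_p(1))\delta_n.$$

Since also $h-\mu(m)\le(z+o(1))\delta_n$, we obtain $\Gamma_n(m)\le(z+o_p(1))\delta_n$.

Conversely, suppose $\Gamma_n(m)\le z\delta_n$. By (5.5) and the monotonicity of $\mu$, $s$ is bounded and $\kappa c|s|^\beta\le z+o(1)$. If $|s|\ge\eta_n$, the interval attaining $\mu(m)$ is long, so $S_n(m)\ge\mu(m)-h\zeta_n$. Hence $(1-\kappa)c|s|^\beta\le z+o_p(1)$, and this is trivial if $|s|<\eta_n$. Finally, $P_n(I)/P(I)$ is at most $1+(z+o(1))\delta_n/h$ for short $I\ni m$, and at most $1+\zeta_n$ for long $I\ni m$. So for any $z'>z$ the event $B_n(z')$ occurs, apart from a set of probability tending to zero.

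It remains to apply Theorem 3.1(ii) to $J_n(z)$ with $\epsilon=z\delta_n/h$. Here $k\sim2nhw_n(z/\nu)^{1/\beta}$ and $\log k\sim\frac{2\beta}{2\beta+1}\log n$, so that

$$k\epsilon^2/\log k\to(2+1/\beta)\,z^{2+1/\beta}/(h\nu^{1/\beta}).$$

Thus $\Pr B_n(z)\to\Pr[W\le z]$, which is continuous in $z$. ∎

To pass to the whole line we need a condition away from the mode.

(S) If $\beta<1$, then $f$ is absolutely continuous and $|f'(x)|\le C(1+|x-M|^{\beta-1})$ almost everywhere. If $\beta\ge1$, then on each of the two intervals making up $\{x\ne M:f(x)>0\}$, the derivative $f'$ exists and is bounded, nonzero and Hölder continuous of some positive order.

Under (S) we have $\omega(w)=O(w^{\min(\beta,1)})$ as $w\to0$. Put $d_n=(\log n/n)^{1/3}$ and $r_n=\max(\delta_n,d_n)$. Thus $r_n=\delta_n$ for $\beta\le1$ and $r_n=d_n$ for $\beta\ge1$. Let $b=0$ if $\beta<1$, and $b=\sup(2f|f'|)^{1/3}$ if $\beta\ge1$.

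We shall use the following consequence of Theorem 2.2 of [5]. Let $g$ be a positive density on $[p,q']$ whose derivative is negative and Hölder continuous there. Let $\tilde g_N$ be the slope of the least concave majorant of the empirical distribution function of $N$ observations from $g$. If $p<u<v<q'$ are fixed, or if $v$ is fixed and $u=p+N^{-1/3}$, then

$$\sup_{(u,v]}\frac{|\tilde g_N-g|}{|2gg'|^{1/3}}=(1+o_p(1))(\log N/N)^{1/3}.\tag{5.6}$$

LEMMA 5.1. *Assume (5.1) and (S), and fix $K$. Uniformly over the $m$ with $\Delta_n(m)\le Kr_n$,*

$$\sup_{V_n}|\hat f_{n,m}-f|\le\Delta_n(m)+o_p(r_n),\qquad e_n(m)=\max\{\Delta_n(m),br_n\}+o_p(r_n).$$

PROOF. We work on $\Omega_n$. Let $V=V_n$ if $\beta\le1$. If $\beta>1$, let $V=[M-\eta,M+\eta]$ with $\eta$ small and fixed. Let $V'$ be the middle half of $V$. By (5.2), $|m-M|/|V|\to0$ uniformly, and for large $n$ we have $f(x)<f(m)$ whenever $x\notin V'$.

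*The error on $V$.* It is at least $\Delta_n(m)$. If $\beta\le1$, Lemma 2.1 with $w=\eta_nw_n$, together with (5.3) and (5.4), bounds it by $\Delta_n(m)+o_p(r_n)$. If $\beta>1$, the lemma with $w=Ad_n$ bounds it by

$$\Delta_n(m)+\Big\{A\sup_{0<|x-M|\le2\eta}|f'(x)|+6\sqrt{h/A}+o_p(1)\Big\}d_n.$$

In this case $f'(x)\to0$ as $x\to M$. So the factor in braces can be made as small as we please by choosing first $A$ and then $\eta$. This proves the first assertion.

*The error off $V$, for $\beta<1$.* We use the last sentence of Lemma 2.1 with $w=Aw_n$. For $x\notin V$, condition (S) gives $\omega(x,Aw_n)=O(w_n+\eta_n^{1-\beta}\delta_n)=o(\delta_n)$. The error is thus at most $(6\sqrt{h/A}+o(1))\delta_n$, where $A$ is arbitrary.

*The error off $V$, for $\beta\ge1$.* For fixed $\epsilon>0$, the same sentence with $w=\epsilon d_n$ gives

$$|\hat f_{n,m}(x)-f(x)|\le C\{\epsilon+\sqrt{f(x)/\epsilon}+o(1)\}d_n,\qquad x\notin V',\tag{5.7}$$

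and (5.7) also holds for $\hat f_{n,M}$. Across each component of $V\setminus V'$, the density changes by more than any fixed multiple of $d_n$. Hence both estimates have a jump in each component.

A vertex of the concave majorant of $F_n$ over an interval is also a point of contact for the majorant over any subinterval containing it. The two majorants coincide between two such vertices, and also to the right of one if both intervals are right half-lines. This fact and its mirror image show that $\hat f_{n,m}=\hat f_{n,M}$ off $V$.

Consider $\hat f_{n,M}$ to the right of $V$. Put $p=M$ if $\beta=1$, and $p=M+\eta/2$ if $\beta>1$. Choose $q<q'$ beyond $V$ with $0<f(q')<f(q)\le\epsilon^3$. By (5.7), the error beyond $q$ is at most $C(\epsilon+o(1))d_n$, and $\hat f_{n,M}$ has a jump in $(q,q')$ for large $n$. So on $(\sup V,q]$ it equals the slope of the concave majorant of $F_n$ over $[p,q']$.

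This slope is $(N/n)\tilde g_N$, where $N$ is the number of observations in $[p,q']$ and $g=f/P[p,q']$. We condition on $N$ and use $N/n=P[p,q']+O_p(n^{-1/2})$. By (5.6) with $u=p+N^{-1/3}$, the error on $(\sup V,q]$ is at most $(b+o_p(1))d_n$. By (5.6) on a fixed subinterval $(u,v]$, it is at least $(\inf_{(u,v]}(2f|f'|)^{1/3}-o_p(1))d_n$.

The left side is treated in the same way. We choose $(u,v]$ to be a small interval, on either side of $M$, where $f|f'|$ is nearly largest. Since $\epsilon$ and $\eta$ are arbitrarily small, the second assertion follows. ∎

THEOREM 5.2. *Assume (5.1) and (S). Then $r_n^{-1}\inf_me_n(m)$ converges in law*

(i) *to $W$, if $\beta<1$;*

(ii) *to $\max(W,b)$, if $\beta=1$;*

(iii) *to $b$, if $\beta>1$.*

*In all cases $e_n(M_n)=O_p(r_n)$, and in case (iii) $e_n(M_n)/r_n\to b$ in probability.*

PROOF. We have $e_n\ge\Delta_n$ and $\inf\Delta_n=O_p(\delta_n)$. Lemma 5.1, with $K$ arbitrarily large, therefore gives

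$$\inf e_n=\max\{\inf\Delta_n,\ br_n\}+o_p(r_n).\tag{5.8}$$

The limits follow from Theorem 5.1. By (4.2) with $w=w_n$ and (5.4), $\Delta_n(M_n)=O_p(\delta_n)$. Lemma 5.1 then gives the last statement. ∎

For the standard normal density, $\beta=2$ and $b=(2e\pi^2)^{-1/6}$. For the Laplace density $\frac12e^{-|x|}$ we have $\beta=1$, $\kappa=\sqrt2-1$ and $b^3=\frac12$, so that $\Pr[W>b]=\exp\{-12(2+\sqrt2)\}$. With the best mode, the limiting probability that the spike exceeds the ordinary error is then positive but below $10^{-17}$.

The best mode depends on $f$, but its performance can be matched by a statistic. Let $\hat I=[y_i,y_j]$ maximize $\ell$, and let $\hat m$ be its midpoint. Put

$$\hat v=|\hat I|(\log n)^{-1/8},\qquad \hat V=\{x:|x-\hat m|\le|\hat I|(\log n)^{1/8}\},\qquad \tilde f(x)=P_n[x,x+\hat v]/\hat v.$$

Let $M_n^*$ be the candidate in $\hat V$ which minimizes $\sup_{\hat V}|\hat f_{n,m}-\tilde f|$. Ties are broken by any fixed rule.

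THEOREM 5.3. *Assume (5.1) and (S). Then $e_n(M_n^*)/\inf_me_n(m)\to1$ in probability.*

PROOF. The inequalities below hold with probability tending to one, with constants depending on $f$. By (4.4) with $w=w_n$,

$$P(\hat I)/|\hat I|\ge L_n\ge h-C\delta_n.$$

So $\mu\ge h-C\delta_n$ at both ends of $\hat I$, and (5.5) places $\hat I$ within $O(w_n)$ of $M$. For large $n$ the deviation in (2.3) is at most $5\tau_n/6$, and hence $\sqrt{L_n}\le\sqrt h-\tau_n/(6\sqrt{|\hat I|})$. Since $\tau_n=3\delta_n\sqrt{w_n}$, it follows that $|\hat I|\ge c_0w_n$.

Consequently $\hat V\subset V_n$, and $\hat V$ contains all points within any fixed multiple of $w_n$ of $M$. Moreover $\eta_nw_n\le\hat v=o(w_n)$. We claim that

$$\sup_{\hat V}|\tilde f-f|\le h\zeta_n+\sup_{x\in V_n}\omega(x,\hat v)=o_p(r_n).\tag{5.9}$$

For $\beta\le1$ the last supremum is $O(\hat v^\beta)=o(\delta_n)$. For $\beta>1$ it is $O(\delta_n\eta_n^{-\beta})=o(d_n)$ by (5.1). Together with (5.3), this proves the claim.

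Choose $m$ with $\Gamma_n(m)\le\inf\Gamma_n+o(\delta_n)$. Then $m-M=O_p(w_n)$. By (5.3), every long interval meeting $V_n$ contains an observation. So $m$ lies in a gap whose candidate $m'$ satisfies $|m'-m|\le\eta_nw_n$. In particular $m'\in\hat V$. As $S_n(m')\le S_n(m)$, relations (5.4) and (5.5) give $\Delta_n(m')\le\inf\Delta_n+o_p(\delta_n)$.

Now $M$ and $M_n^*$ belong to $\hat V$. By (5.9), the definition of $M_n^*$ and Lemma 5.1,

$$\Delta_n(M_n^*)\le\sup_{\hat V}|\hat f_{n,M_n^*}-f|\le\sup_{\hat V}|\hat f_{n,m'}-f|+o_p(r_n)\le\inf\Delta_n+o_p(r_n).$$

Lemma 5.1 and (5.8) yield $e_n(M_n^*)=\inf e_n+o_p(r_n)$. The limits in Theorem 5.2 are positive with probability one, and the conclusion follows. ∎
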